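# Nonlinear Second-Order Cone Programming with n + 1 Slack Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared slack reformulation of a nonlinear second-order cone program adds one variable for each coordinate of each cone. Fukuda and Fukushima proved that the nondegenerate, strictly complementary Karush-Kuhn-Tucker (KKT) points satisfying the second-order sufficient condition correspond to the KKT points of the reformulation satisfying linear independence and the second-order sufficient condition. We obtain the same correspondence with at most $n+1$ slack variables and as many equations, where $n$ is the number of original variables, whatever the number and the dimensions of the cones. The equations come from an explicit smooth mapping that depends only on $n$ and the cones, and the slack variables are bounded. The correspondence holds for every feasible slack value, provided that no constraint value lies on the open axis of its cone. For $n\ge2$ and at least $n+2$ cones, no smooth mapping with these properties uses fewer slack variables.

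**Keywords:** nonlinear second-order cone programming, slack variables, second-order sufficient condition, Borsuk-Ulam theorem.

## 1 Introduction

An inequality constraint becomes an equality constraint once its value is required to be the square of a new variable. The same device applies to *nonlinear second-order cone programming* (NSOCP), because a second-order cone consists of the squares of a Jordan algebra. The result is an ordinary *nonlinear programming* (NLP) problem. Fukuda and Fukushima [6] showed that this reformulation preserves the well-behaved solutions, in both directions. On the conic side, these are the KKT points with nondegeneracy, strict complementarity and the second-order sufficient condition (SOSC). On the NLP side, they are the KKT points with the linear independence constraint qualification (LICQ) and SOSC. We call such points *regular solutions*.

This theorem was extended to semidefinite and symmetric cones by Lourenço, Fukuda and Fukushima [10, 11]. Ding and Wright [4, 5] treated second-order necessary conditions, Levin, Kileel and Boumal [8] studied general smooth parametrizations, and Li and Fukuda [9] considered the exponential cone. The slack reformulations in these works give each constraint its own variables. Thus, a problem with $n$ variables and cones of total dimension $m$ acquires at least $m$ new variables, even when $m$ is much larger than $n$. This growth is one of the drawbacks pointed out in [6]; see also [7].

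If only the feasible set has to be preserved, far fewer variables are needed. Motzkin [13] and Pecker [14] showed that a semialgebraic set is the projection of an algebraic set with one more variable. However, one equation in one extra variable cannot satisfy LICQ where two independent constraints are active (see Proposition 5.1).

Here we determine how many slack variables the theorem of [6] requires. We prove that $n+1$ always suffice, so that the reformulated problem has at most $2n+1$ variables and $n+1$ constraints, instead of $n+m$ and $m$. For every product of second-order cones, our construction is within one variable of the minimum. For $n\ge2$ and at least $n+2$ cones, it attains the minimum. The minimum is taken over the smooth mappings of Definition 2.2, which lists the properties that squared slack variables have by [6]. To our knowledge, these results are new even for scalar inequalities. They concern the size of the reformulation, and we make no claim of numerical efficiency.

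Section 2 recalls the theorem of [6] and introduces a local equivalence of equations. Section 3 constructs the new constraints, and Section 4 proves the correspondence between solutions. Section 5 gives the lower bounds and the main theorem. Section 6 contains final remarks.

## 2 Preliminaries

We write a vector as $z=(z_0,\bar z)$, where $z_0$ is its first entry, and denote the Jacobian of $g$ by $Jg$. "Smooth" means $C^\infty$. Consider the problem

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ g(x)\in\mathcal K, \tag{P1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_r):\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_r$, and

$$\mathcal K_i=\{(z_0,\bar z)\in\mathbb R^{m_i}: z_0\ge\|\bar z\|\},\qquad m_1+\dots+m_r=m.$$

If $m_i=1$, then $\mathcal K_i=\mathbb R_+$. The Jordan square is $y\circ y=(\|y\|^2,2y_0\bar y)$. Each $z_i\in\mathcal K_i$ has a unique square root $\sqrt{z_i}$ in $\mathcal K_i$, which depends continuously on $z_i$. Put $F_i(z,y_i):=y_i\circ y_i-z_i$ and $F:=(F_1,\dots,F_r)$. The squared slack reformulation is

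$$\underset{x,y}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ F(g(x),y)=0. \tag{P2}$$

For a feasible $x$, let $\mathcal I_0$ be the set of $i$ with $g_i(x)=0$, and let $\mathcal I_B$ be the set of $i$ for which $g_i(x)$ is a nonzero boundary point of $\mathcal K_i$. Let $\Gamma_i:=\operatorname{diag}(1,-1,\dots,-1)$ and $L(x,\lambda):=f(x)-\langle\lambda,g(x)\rangle$. We call $x$ a *regular solution* of (P1) if there is $\lambda\in\mathcal K$ with $\nabla_xL(x,\lambda)=0$ and $\langle\lambda,g(x)\rangle=0$, such that the following conditions of [2, 6] hold.

- *Nondegeneracy:* the vectors $Jg_i(x)^\top\Gamma_ig_i(x)$, $i\in\mathcal I_B$, and the rows of $Jg_i(x)$, $i\in\mathcal I_0$, are linearly independent.
- *Strict complementarity:* $g(x)+\lambda\in\operatorname{int}\mathcal K$.
- *SOSC:* the matrix
$$\nabla_x^2L(x,\lambda)-\sum_{i\in\mathcal I_B}\frac{\lambda_{i0}}{g_{i0}(x)}Jg_i(x)^\top\Gamma_iJg_i(x)$$
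is positive definite on the critical cone. Under strict complementarity, this cone is the orthogonal complement of the vectors in the nondegeneracy condition.

A *regular solution* of an equality constrained problem is a KKT point satisfying LICQ and SOSC. Equivalently, LICQ holds, and the objective restricted to the feasible manifold has a critical point with positive definite Hessian.

**Theorem 2.1** (Fukuda and Fukushima [6, Theorem 4.5]). *Let $(x,y)$ be feasible for (P2).*

*(a) If $x$ is a regular solution of (P1), and $y_{i0}\ne0$ whenever $g_i(x)\in\operatorname{int}\mathcal K_i$, then $(x,y)$ is a regular solution of (P2).*

*(b) If $(x,y)$ is a regular solution of (P2), then $x$ is a regular solution of (P1).*

We say that $z_i$ is *on the axis* if $m_i\ge2$, $z_{i0}>0$ and $\bar z_i=0$. We call $z$ *off-axis* if none of its blocks is on the axis. The assumption on $y$ in (a) always holds for $y=\sqrt{g(x)}$. It holds for every feasible $y$ exactly when $g(x)$ is off-axis.

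We now replace $F$ by a mapping $H:\mathbb R^m\times\mathbb R^p\to\mathbb R^p$:

$$\underset{x,s}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ H(g(x),s)=0. \tag{P3}$$

**Definition 2.2.** *A smooth mapping $H$ is* admissible *for $(n,\mathcal K)$ if the following hold, for all twice continuously differentiable $f$ and $g$ on $\mathbb R^n$.*

*(A1) The equation $H(z,s)=0$ has a solution $s$ if and only if $z\in\mathcal K$. Its solutions are bounded when $z$ ranges over a bounded set.*

*(A2) If $x$ is a regular solution of (P1), then $(x,s)$ is a regular solution of (P3) for some $s$. If $g(x)$ is also off-axis, this is true for every $s$ with $H(g(x),s)=0$.*

*(A3) If $(x,s)$ is a regular solution of (P3), then $x$ is a regular solution of (P1).*

By Theorem 2.1, $F$ is admissible with $p=m$. For $z\in\mathcal K$, let $d(z)$ be the number of nonzero boundary blocks of $z$ plus the total dimension of its zero blocks. Nondegeneracy requires $d(g(x))\le n$. Define

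$$d_*:=\max\{d(z): z\in\mathcal K,\ d(z)\le n\}.$$

Then $1\le d_*\le\min\{n,m\}$, and $d_*=n$ if $r\ge n$.

To compare $H$ with $F$, we use the usual stable contact equivalence of singularity theory. A *system* at $(z^*,s^*)$ is a smooth equation $E(z,s)=0$, considered near a solution $(z^*,s^*)$, with as many components as unknowns $s$. The empty system is allowed. Two systems with the same $z^*$ are *equivalent* if they are linked by finitely many of these operations:

1. a smooth invertible change of the unknowns, which may depend on $z$;
2. multiplication of $E$ by a smooth invertible matrix function of $(z,s)$;
3. addition or deletion of an unknown $t$ together with the equation $t=0$, where $t$ appears in no other equation.

Elimination by the implicit function theorem is an equivalence. Indeed, take the left-hand sides of the solved equations as new unknowns $t$. The other equations differ from their values at $t=0$ by a smooth matrix times $t$, so operations 2 and 3 remove $t$.

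A system is *singular* if its Jacobian with respect to $(z,s)$ is not surjective at $(z^*,s^*)$. Equivalence preserves this property. A singular system violates LICQ after any substitution $z=g(x)$.

**Lemma 2.3.** *Let $E$ at $(g(x),s)$ and $E'$ at $(g(x),s')$ be equivalent. Then $(x,s)$ is a regular solution (a local minimizer) of (P3) with $H=E$ if and only if $(x,s')$ is one with $H=E'$.*

*Proof.* Each operation preserves LICQ. It also identifies the two feasible sets locally, through a mapping that fixes the $x$-component and is $C^2$ together with its inverse. □

Put $\delta_i:=z_{i0}^2-\|\bar z_i\|^2$ if $m_i\ge2$, and $\delta_i:=z_i$ if $m_i=1$.

**Lemma 2.4.** *Let $y\circ y=z_i^*$ with $y_0\neq0$. Then $F_i$ at $(z^*,y)$ is equivalent to the scalar system $\omega^2-\delta_i=0$ at $\omega=\sqrt{\delta_i(z^*)}$. If $z_i^*\in\operatorname{int}\mathcal K_i$, it is equivalent to the empty system.*

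*Proof.* The first claim is clear for $m_i=1$. Otherwise, eliminate $\bar y=\bar z_i/(2y_0)$ and multiply the remaining equation by $4y_0^2$. This gives $(2y_0^2-z_{i0})^2-\delta_i=0$, and $\omega=\pm(2y_0^2-z_{i0})$ is a valid new unknown. If $\delta_i(z^*)>0$, then $\omega$ can also be eliminated. □

## 3 Construction of the Constraints

Fix an integer $k$ with $1\le k\le m$. Our slack space is $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$, and we process the cones one after another. A nearly active cone receives unused coordinates, in which a square root is taken. A cone that is far from active tolerates a small perturbation, so its square root can share a coordinate that is already in use. Merging inequalities through repeated square roots is in the spirit of [13, 14]. The difficulty is to allocate the coordinates smoothly.

Throughout this section, $z$ lies in $\mathcal B:=\{z:\|z_i\|<1\text{ for all }i\}$. Let $\rho(t):=e^{-1/t}$ for $t>0$ and $\rho(t):=0$ for $t\le0$, and put

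$$\chi(t):=\frac{\rho(2-t)}{\rho(2-t)+\rho(t-1)}.$$

Then $\chi$ is smooth with values in $[0,1]$. It equals $1$ exactly for $t\le1$, and $0$ exactly for $t\ge2$.

Let $u_i:=\|z_i\|^2$ and $v_i:=\delta_i^2$, so that $0\le v_i\le u_i<1$. Form a list $w$ of length $m$ containing, for each $i$, one copy of $v_i$ and $m_i-1$ copies of $u_i$. Define

$$\tau(z):=\binom mk^{-1}\sum_{|A|=m-k}\ \prod_{j\in A}w_j\ \in[0,1],$$

where $A$ ranges over subsets of $\{1,\dots,m\}$. Elementary symmetric functions of the constraints were also used by Averkov and Henk [1] to describe simple polytopes by few inequalities.

**Lemma 3.1.** *At most $k$ entries of $w$ are smaller than $\tau$. For $z\in\mathcal K\cap\mathcal B$, we have $\tau(z)=0$ if and only if $d(z)>k$.*

*Proof.* Each product omits exactly $k$ entries. If $k+1$ entries were smaller than $\tau$, every product would be smaller than their mean $\tau$, which is impossible. Moreover, $\tau=0$ if and only if more than $k$ entries vanish, and for $z\in\mathcal K$ exactly $d(z)$ entries vanish. □

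On the open set $\{\tau>0\}$, put $U_i:=6u_i/\tau$ and $V_i:=6v_i/\tau\le U_i$, and define

$$a_i:=\chi(U_i),\quad b_i:=1-\chi(U_i-1),\quad \varphi_i:=\chi(U_i-3),\quad \psi_i:=\chi(V_i-3).$$

Note that $a_ib_i=0$, and that $(a_i,b_i)=(0,1)$ when $U_i\ge3$. If $m_i>k$, then Lemma 3.1 gives $U_i\ge6$.

Let $k_i:=m_i$ if $m_i\le k$, and $k_i:=1$ otherwise. For $(\eta,t)\in\mathbb R\times\mathbb R^{k_i-1}$, set

$$P_i(z,\eta):=\begin{cases}\eta^2-z_i,&m_i=1,\\ \big(2\eta^2-(1+b_i)z_{i0}\big)^2-\delta_i+\rho(-z_{i0}),&m_i\ge2.\end{cases}$$

Let $h_i:=P_i$ if $k_i=1$. If $k_i\ge2$, let

$$h_i(z,\eta,t):=\begin{pmatrix}(1-b_i)\|t\|^2+a_i^2(\eta^2-z_{i0})+(1-a_i^2)P_i(z,\eta)\\ 2\eta t-a_i\bar z_i\end{pmatrix}.$$

Thus $h_i=F_i$ when $U_i\le1$. When $U_i\ge3$, we have $h_i=(P_i,2\eta t)$, where $t$ is absent if $k_i=1$. We also have

$$z_i\notin\mathcal K_i\quad\Longrightarrow\quad P_i(z,\eta)>0\ \text{ for all }\eta. \tag{3.1}$$

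This is clear if $\delta_i<0$. Otherwise $m_i\ge2$ and $z_{i0}<0$, so the square in $P_i$ is at least $z_{i0}^2\ge\delta_i$, while $\rho(-z_{i0})>0$.

**Lemma 3.2.** *Suppose that $\tau>0$ and $U_i<4$ at $z^*$. Then $h_i(z^*,\cdot)=0$ is solvable if and only if $z_i^*\in\mathcal K_i$, and every solution has squared norm at most $2$. At each solution, one of the following holds:*

*(i) $h_i$ is equivalent to $F_i$ at $\sqrt{z_i^*}$;*

*(ii) $z_i^*$ is on the axis, and $h_i$ is singular or equivalent to $F_i$ at some square root of $z_i^*$.*

*If $z_i^*\in\mathcal K_i$, then some solution satisfies (i).*

*Proof.* Here $k_i=m_i$. The case $m_i=1$ is immediate, so let $m_i\ge2$ and drop the index $i$.

Where $a>0$, we have $b=0$. Put $y=(\eta,t/a)$ and write $y\circ y-z=(F_0,\bar F)$. Expansion gives

$$P=4\eta^2F_0-\langle\bar z+2\eta\bar y,\bar F\rangle+\rho(-z_0).$$

Therefore,

$$h=\begin{pmatrix}a^2+4(1-a^2)\eta^2&-(1-a^2)(\bar z+2\eta\bar y)^\top\\0&aI\end{pmatrix}\begin{pmatrix}F_0\\ \bar F\end{pmatrix}+\begin{pmatrix}(1-a^2)\rho(-z_0)\\0\end{pmatrix}, \tag{3.2}$$

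and the matrix is invertible.

Suppose that $h=0$ and $a>0$. Then (3.2) gives $\bar F=0$ and $F_0\le0$. Hence $z_0\ge\|y\|^2\ge0$, the last term of (3.2) vanishes, and $y\circ y=z$. So $z$ is in the cone and $\|(\eta,t)\|^2\le z_0<1$. If $h=0$ and $a=0$, then $P\le0$, and $z$ is in the cone by (3.1).

Now let $z^*$ be in the cone. If $z^*=0$, then $h=F$ nearby and all claims follow. Otherwise $z_0^*>0$, so $\rho(-z_0)$ vanishes nearby. We consider three cases.

*Case 1: $\eta\ne0$.* Eliminate $t=a\bar z/(2\eta)$. Since $ab=0$, the remaining equation is

$$\Big(\frac{a^2}{4\eta^2}+1-a^2\Big)P=0.$$

The first factor is positive. With $\omega=\pm(2\eta^2-(1+b)z_0)$, the system becomes $\omega^2-\delta=0$, and Lemma 2.4 gives (i). The solutions satisfy $2\eta^2=(1+b)z_0\pm\sqrt\delta$, and the plus sign always provides one. If $a=0$, then $t=0$ and $\eta^2\le3/2$.

*Case 2: $\eta=0$ and $a>0$.* Then $\bar z^*=0$, and (3.2) gives (ii).

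*Case 3: $\eta=0$ and $a=0$.* Near this point,

$$P=4\eta^4-4(1+b)z_0\eta^2+(2b+b^2)z_0^2+\|\bar z\|^2.$$

So $h=0$ forces $b=0$, $\bar z^*=0$ and $t=0$. The nonnegative functions $a$ and $b$ vanish here, and hence so do their gradients. The first component of $h$ therefore has zero gradient with respect to all variables, which gives (ii). □

**Lemma 3.3.** *Suppose that $\tau>0$ and $U_i\ge4$ at $z^*$. Let $|c|\le\tau/10$, with $c=0$ if $V_i<4$. Then $P_i(z^*,\eta)=c$ is solvable if and only if $z_i^*\in\mathcal K_i$. Every solution satisfies $\eta^2\le2$, $|2\eta|\ge\tau/3$, and the following.*

*(a) If $V_i<4$, then the system $P_i=0$ is equivalent to $F_i$ at $\sqrt{z_i^*}$.*

*(b) If $V_i\ge4$, then $z_i^*\in\operatorname{int}\mathcal K_i$ and $\partial P_i/\partial\eta\ne0$.*

*Proof.* Drop the index and the star. If $V\ge4$, then $|\delta|\ge\sqrt{2\tau/3}\ge2\tau/3>|c|$. For $m_i=1$ we have $V=U\ge4$, and all claims follow from $\eta^2=\delta+c$. Let $m_i\ge2$, and note that $b=1$ nearby.

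Suppose that $z$ is outside the cone. If $V<4$, there is no solution by (3.1). If $V\ge4$, there is none because $P\ge|\delta|>|c|$. The first inequality is clear for $\delta<0$. For $\delta>0$, we have $z_0<0$ and $P\ge4z_0^2-\delta\ge3\delta$.

Suppose that $z$ is in the cone. Then $z_0^2\ge u/2\ge\tau/3$, so $0\le\delta+c\le1.3z_0^2$. The solutions are given by

$$2\eta^2=2z_0\pm\sqrt{\delta+c}\in[z_0/2,\ 7z_0/2].$$

Hence $\eta^2\le2$ and $|2\eta|\ge\sqrt{z_0}\ge z_0^2\ge\tau/3$. Item (a) follows from Lemma 2.4 with $\omega=\pm(2\eta^2-2z_0)$. In item (b), both $\delta$ and $\delta+c$ are positive, and $\partial P/\partial\eta=\pm8\eta\sqrt{\delta+c}\ne0$. □

Next, we connect the blocks. Define an orthogonal matrix $S$ by $Se_j=e_{j+1}$ for $j<k$ and $Se_k=(-1)^ke_0$. Since $S^{k+1}=(-1)^kI$, the number $-1$ is not an eigenvalue of $S$. Consequently,

$$T_i:=\big((1-\psi_i)I+\psi_iS\big)\big((1-\varphi_i)I+\varphi_iS\big)^{m_i-1}$$

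is invertible for all $\varphi_i,\psi_i\in[0,1]$, and $\|T_i\|\le1$.

Let $N_i(z,\cdot):\mathbb R^{k+1}\to\mathbb R^{k+1}$ apply $h_i(z,\cdot)$ to the first $k_i$ coordinates and leave the others unchanged. Starting from $s^r:=s$, determine $s^{r-1},\dots,s^0$ by

$$N_i(z,s^i)=\frac{\tau}{20}\,T_i\,s^{i-1},\qquad i=r,\dots,1, \tag{3.3}$$

and define

$$G(z,s):=\big((s^0_0)^2-1,\ s^0_1,\dots,s^0_k\big). \tag{3.4}$$

The mapping $G$ is smooth on $\{\tau>0\}\times\mathbb R^{k+1}$.

**Proposition 3.4.** *Let $z^*\in\mathcal B$ with $\tau(z^*)>0$.*

*(a) If $G(z^*,s)\in-\mathbb R_+e_0$, then $z^*\in\mathcal K$ and $\|s\|<2$.*

*(b) At every zero of $G(z^*,\cdot)$, the system $G$ is singular or equivalent to $F$ at some square root of $z^*$.*

*(c) If $z^*\in\mathcal K$, then $G(z^*,\cdot)$ has a zero at which $G$ is equivalent to $F$ at $\sqrt{z^*}$. If $z^*$ is also off-axis, every zero has this property.*

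*Proof.* Let $j_i$ be the number of entries of $w$ that belong to the blocks $1,\dots,i$ and are smaller than $\tau$ at $z^*$. By Lemma 3.1, $0=j_0\le\dots\le j_r\le k$. Put $\mathcal L_i:=\operatorname{span}\{e_0,\dots,e_{j_i}\}$, and denote the right-hand side of (3.3) by $c^i$. The conditions on $U_i$ and $V_i$ below refer to their values at $z^*$.

*Step 1: unused coordinates.* If $u_i\ge\tau$ at $z^*$, then $\varphi_i=0$ near $z^*$. The same holds for $v_i$ and $\psi_i$. Hence, near $z^*$, the matrix $T_i$ is a polynomial in $S$ of degree at most $j_i-j_{i-1}$. This polynomial has no constant term if $V_i<4$, and it equals $S^{m_i}$ if $U_i<4$. Since $j_i\le k$, the rule for $Se_k$ is never used when $T_i$ acts on $\mathcal L_{i-1}$. So, for all $z$ near $z^*$ and all $s^{i-1}\in\mathcal L_{i-1}$,

$$c^i\in\mathcal L_i,\qquad c^i_0=0\ \text{ if }V_i<4,\qquad c^i_0=\dots=c^i_{m_i-1}=0\ \text{ if }U_i<4. \tag{3.5}$$

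*Step 2: solutions at $z^*$.* Suppose that $s^{i-1}\in\mathcal L_{i-1}$ and $\|s^{i-1}\|<2$, so that $\|c^i\|\le\tau/10$. Write $s^i=(\eta,t,s')$, where $(\eta,t)\in\mathbb R^{k_i}$. By (3.5), equation (3.3) consists of $s'=(c^i_{k_i},\dots,c^i_k)$ and

$$\begin{aligned}&h_i(z,\eta,t)=0&&\text{if }U_i<4,\\ &P_i(z,\eta)=c_0^i,\quad 2\eta t=(c^i_1,\dots,c^i_{k_i-1})&&\text{if }U_i\ge4.\end{aligned} \tag{3.6}$$

By Lemmas 3.2 and 3.3, these equations are solvable at $z^*$ if and only if $z_i^*\in\mathcal K_i$, and every solution satisfies $\|s^i\|^2\le2+(3/10)^2<4$. Moreover, $s^i\in\mathcal L_i$. In the first line of (3.6), this holds because $j_i\ge m_i$. In the second, it holds because $s^i_j$ is a multiple of $c^i_j$ for every $j\ge1$.

If $G(z^*,s)\in-\mathbb R_+e_0$, then $s^0\in\mathcal L_0$ and $\|s^0\|\le1$, so induction proves (a). If $z^*\in\mathcal K$, the same induction starting from $s^0=e_0$ produces a zero of $G$. In doing so, we may choose a solution of type (i) in every application of Lemma 3.2.

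*Step 3: local equivalence.* Fix a zero of $G(z^*,\cdot)$. Consider the system in the unknowns $s^0,\dots,s^r$ formed by (3.3) and the vanishing of the right-hand side of (3.4). Eliminating $s^{r-1},\dots,s^0$ through (3.3) shows that it is equivalent to $G$.

We now eliminate in the opposite order. First, $s^0$ is the constant $e_0$ or $-e_0$. Suppose that $s^{i-1}$ has been expressed as a smooth $\mathcal L_{i-1}$-valued function of $z$ and of the unknowns retained so far. Then (3.5) holds identically, so the $i$-th equation has the form found in Step 2 on a whole neighborhood. We eliminate $s'$ and proceed as follows.

- If $U_i<4$, we retain $(\eta,t)$ and the equation $h_i=0$.
- If $V_i<4\le U_i$, we eliminate $t$, using $\eta\neq0$. We retain $\eta$ and the equation $P_i=0$.
- If $V_i\ge4$, we eliminate both $\eta$ and $t$, using Lemma 3.3(b).

In each case, $s^i$ is a smooth $\mathcal L_i$-valued function of $z$ and the retained unknowns.

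At the end, each block contributes a system that involves only $z$ and its own unknowns. In the last two cases, this system is equivalent to $F_i$ at $\sqrt{z_i^*}$, by Lemmas 3.3 and 2.4. In the first case, it is described by Lemma 3.2. This proves (b) and, with the choice made in Step 2, also (c). □

## 4 Equivalence Between Regular Solutions

It remains to extend the construction across $\{\tau=0\}$. Let

$$q(z,s):=\|s\|^2+\sum_{i=1}^r\big(\rho(-z_{i0})+\rho(-\delta_i)\big).$$

The sum vanishes exactly when $z\in\mathcal K$. Where $\tau>0$, put $\beta:=\chi(q/(4\tau^2))$. On $\mathcal B\times\mathbb R^{k+1}$, define

$$\widetilde H(z,s):=\begin{cases}\beta\rho(\tau)\,G(z,s/\tau)+(1-\beta)\rho(q)\,e_0,&\tau>0,\\ \rho(q)\,e_0,&\tau=0.\end{cases}$$

Finally, for $z\in\mathbb R^m$, set

$$H_k(z,s):=\widetilde H(\zeta(z),s),\qquad \zeta_i(z):=\frac{z_i}{\sqrt{1+\|z_i\|^2}}. \tag{4.1}$$

**Proposition 4.1.** *The mapping $H_k:\mathbb R^m\times\mathbb R^{k+1}\to\mathbb R^{k+1}$ is smooth and satisfies (A1). All its zeros satisfy $\|s\|\le2\tau(\zeta(z))$. Moreover, the following hold for $z^*\in\mathcal K$.*

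*(a) If $d(z^*)>k$, then $s=0$ is the only zero of $H_k(z^*,\cdot)$, and $H_k$ is singular there.*

*(b) If $d(z^*)\le k$, then items (b) and (c) of Proposition 3.4 hold with $H_k$ in place of $G$.*

*Proof.* We first show that $\widetilde H$ is smooth. On $\{\tau>0\}$,

$$\widetilde H-\rho(q)e_0=\beta\big(\rho(\tau)G(z,s/\tau)-\rho(q)e_0\big), \tag{4.2}$$

and this function is supported in $\{q\le8\tau^2\}$. The matrix $T_i^{-1}$ is a smooth function of $(\varphi_i,\psi_i)\in[0,1]^2$. Hence, locally uniformly in $\mathcal B\times\mathbb R^{k+1}$, every partial derivative of $\beta$ and of $G(z,s/\tau)$ is bounded by a constant times a power of $1/\tau$. On the support of (4.2), the functions $\rho(\tau)$ and $\rho(q)$ and all their derivatives are $O(\tau^j)$ for every $j$. Thus (4.2) and all its derivatives are $O(\tau^2)$, and its extension by zero is smooth.

Next, we find the zeros. If $\tau=0$, then $\widetilde H=0$ exactly when $z\in\mathcal K$ and $s=0$, and the Jacobian vanishes there.

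Let $\tau>0$. If $\beta<1$, then $q>4\tau^2$, so $z\notin\mathcal K$ or $\|s/\tau\|>2$. Proposition 3.4(a) then gives $G(z,s/\tau)\notin-\mathbb R_+e_0$, and therefore $\widetilde H\ne0$. So every zero of $\widetilde H$ has $\beta=1$ and $G(z,s/\tau)=0$. Conversely, if $G(z,s/\tau)=0$, then $q=\|s\|^2<4\tau^2$ by Proposition 3.4(a). Near such a point, $\widetilde H=\rho(\tau)G(z,s/\tau)$, which is equivalent to $G$.

Finally, $\zeta$ multiplies each block by a smooth positive function. It preserves membership in $\mathcal K$, the axes and the number $d$. The system $F(\zeta(z),y)=0$ is equivalent to $F(z,y)=0$, by positive rescaling of each $y_i$ and each $F_i$. The claims now follow from Lemma 3.1 and Proposition 3.4. □

**Proposition 4.2.** *For $k=d_*$, the mapping $H_k$ is admissible. Moreover, let $(x,s)$ be feasible for (P3) with $H=H_k$, and let $g(x)$ be off-axis. Then $(x,s)$ is a local minimizer of (P3) if and only if $x$ is a local minimizer of (P1).*

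*Proof.* Condition (A1) has been shown. If $x$ is a regular solution of (P1), then $d(g(x))\le n$, and hence $d(g(x))\le k$. By Theorem 2.1(a), $(x,\sqrt{g(x)})$ is a regular solution of (P2). Proposition 4.1(b) and Lemma 2.3 give (A2).

If $(x,s)$ is a regular solution of (P3), then $H_k$ is not singular at $(g(x),s)$. By Proposition 4.1, it is equivalent to $F$ at some square root of $g(x)$. Lemma 2.3 and Theorem 2.1(b) give (A3).

For the last claim, the "if" part follows from (A1). Conversely, let $(x,s)$ be a local minimizer. If $d(g(x))\le k$, then $(x,\sqrt{g(x)})$ is a local minimizer of (P2) by Lemma 2.3, and the claim follows from the continuity of the square root. If $d(g(x))>k$, then $s=0$. The slack values of a feasible point $x'$ have norm at most $2\tau(\zeta(g(x')))$, which tends to zero as $x'\to x$. The claim follows again. □

## 5 The Minimum Number of Slack Variables

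A dimension count already comes within one variable of the construction.

**Proposition 5.1.** *Let $x$ be a nondegenerate feasible point of (P1). Consider $p$ continuously differentiable equations on $\mathbb R^n\times\mathbb R^p$ whose solutions project into the feasible set of (P1). If LICQ holds at a solution $(x,s)$, then $p\ge d(g(x))$. In particular, every admissible mapping has $p\ge d_*$.*

*Proof.* Near $(x,s)$, the solutions form a manifold of dimension $n$. Let $(v,\sigma)$ be a tangent vector. Both $Jg(x)v$ and $-Jg(x)v$ are tangent to $\mathcal K$ at $g(x)$. Hence $v$ is orthogonal to the $d(g(x))$ independent vectors in the nondegeneracy condition. It follows that $n\le n-d(g(x))+p$.

For the last claim, choose $z\in\mathcal K$ with $d(z)=d_*$. The vectors $\Gamma_iz_i$ of the nonzero boundary blocks and the coordinate vectors of the zero blocks span a subspace of $\mathbb R^m$ of dimension $d_*\le n$. Let $B\in\mathbb R^{m\times n}$ have this subspace as its range. Put $\lambda_i=\Gamma_iz_i$ on nonzero boundary blocks, $\lambda_i=(1,0,\dots,0)$ on zero blocks, and $\lambda_i=0$ otherwise. Then $x=0$ is a regular solution for $g(x)=z+Bx$ and $f(x)=\langle\lambda,Bx\rangle+\|x\|^2$, and (A2) applies. □

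To close the gap, we show that an admissible mapping must locally behave like squared slack variables. Let $H$ be admissible. For $\ell\in\mathbb R^r$, define $z(\ell)$ by

$$z_i(\ell):=\ell_i\ \text{ if }m_i=1,\qquad z_i(\ell):=(1+\ell_i,1,0,\dots,0)\ \text{ if }m_i\ge2.$$

The point $z(\ell)$ is off-axis, and it lies in $\mathcal K$ if and only if $\ell\ge0$. Put $I(\ell):=\{i:\ell_i=0\}$ and

$$O:=\{\ell\in\mathbb R^r_+:|I(\ell)|\le n\},\qquad W:=\{(\ell,s):\ell\in O,\ H(z(\ell),s)=0\}.$$

By (A1), the projection $\pi:W\to O$ is surjective and proper.

**Lemma 5.2.** *The set $W$ is a smooth manifold of dimension $r$. Around each $(\ell^*,s^*)\in W$, it has coordinates $\xi_1,\dots,\xi_r$ in which $\pi_i=\xi_i^2$ for $i\in I(\ell^*)$, and $\pi_j=\xi_j$ for $j\notin I(\ell^*)$.*

*Proof.* Write $I=I(\ell^*)$. Let $B\in\mathbb R^{r\times n}$ be any matrix whose rows indexed by $I$ are independent. For $\mu\in\mathbb R_+^I$, consider

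$$g(x)=z(\ell^*+Bx),\qquad f(x)=\sum_{i\in I}\mu_i(Bx)_i+\|x\|^2. \tag{5.1}$$

The origin is a nondegenerate KKT point. Its unique multiplier has the blocks $\mu_i$ or $\mu_i(1,-1,0,\dots,0)$ for $i\in I$, and zero blocks otherwise. Strict complementarity holds exactly when all $\mu_i$ are positive. In that case, the critical cone is $\{v:(Bv)_I=0\}$, and the quadratic form in SOSC equals $2\|v\|^2$ on it. By (A2) and (A3),

$$(0,s^*)\text{ is a regular solution of (P3)}\iff\mu_i>0\text{ for all }i\in I. \tag{5.2}$$

*Step 1: first derivatives.* By (5.2), LICQ holds at $(0,s^*)$ for every such $B$. Hence $(\ell,s)\mapsto H(z(\ell),s)$ is a submersion at $(\ell^*,s^*)$, the set $W$ is a manifold of dimension $r$, and

$$\operatorname{Im}B+\operatorname{Im}d\pi=\mathbb R^r. \tag{5.3}$$

Since $\pi\ge0$, the image of $d\pi$ is contained in $\{\ell:\ell_I=0\}$. If it were smaller, it would be orthogonal to a vector $c$ with $c_j\ne0$ for some $j\notin I$. We could then choose the $j$-th row of $B$ so that $c^\top B=0$, contradicting (5.3). As $(\ell^*,s^*)$ is arbitrary,

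$$\operatorname{Im}d\pi=\{\ell':\ell'_{I(\ell)}=0\}\qquad\text{at every }(\ell,s)\in W. \tag{5.4}$$

This proves the lemma if $I$ is empty. In general, $\mathcal V:=\ker d\pi(\ell^*,s^*)$ has dimension $|I|$.

*Step 2: second derivatives.* For $i\in I$, the function $\pi_i$ has a minimum at $(\ell^*,s^*)$. Let $Q_i$ be its Hessian there, a positive semidefinite quadratic form. Locally, the feasible manifold of (P3) for the data (5.1) is $\{(x,\xi)\in\mathbb R^n\times W:\pi(\xi)=\ell^*+Bx\}$. On this manifold, $f=\sum_i\mu_i\pi_i+\|x\|^2$, whose Hessian is

$$\sum_{i\in I}\mu_iQ_i(\sigma)+2\|v\|^2,\qquad\text{where }Bv=d\pi(\sigma).$$

This form is positive definite if and only if $\sum_i\mu_iQ_i$ is positive definite on $\mathcal V$. By (5.2), this happens exactly when all $\mu_i$ are positive.

So, for each $i\in I$, there is $\sigma_i\in\mathcal V$ with $Q_j(\sigma_i)=0$ for $j\ne i$ and $Q_i(\sigma_i)=2$. By semidefiniteness, $\sigma_i$ lies in the kernel of $Q_j$ for $j\ne i$. Hence the $\sigma_i$ are independent and form a basis of $\mathcal V$.

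*Step 3: the normal form.* Choose coordinates with $\xi_j=\pi_j$ for $j\notin I$, such that $\xi_I$ vanishes at the base point and $\partial/\partial\xi_i=\sigma_i$ there. On the slice $\{\xi_j=\ell_j^*,\ j\notin I\}$, we have $\pi_i=\xi_i^2+O(\|\xi_I\|^3)$ for $i\in I$. Put

$$\theta_i:=\tfrac12\,\partial\pi_i/\partial\xi_i\quad(i\in I),\qquad \Delta:=\det(\partial\pi_I/\partial\xi_I).$$

Replacing $\xi_I$ by $\theta_I$ gives another coordinate system. We work in a small box for these coordinates, on which $\pi_j>0$ for $j\notin I$. Since $\pi_i\ge0$, the equality $\pi_i=0$ implies $\theta_i=0$. By (5.4), $\Delta$ vanishes exactly where some $\pi_i$ vanishes.

Thus $\Delta$ has a constant nonzero sign on each part of the box where all $\theta_i$ have fixed nonzero signs. On the slice,

$$\Delta=2^{|I|}\prod_{i\in I}\theta_i+O(\|\theta_I\|^{|I|+1}).$$

Evaluating where all $|\theta_i|$ are equal and small shows that the sign of $\Delta$ is that of $\prod_i\theta_i$. So $\Delta$ vanishes at each point where exactly one $\theta_i$ vanishes, and $\pi_i=0$ at such a point. By continuity, $\pi_i=0$ on the whole hyperplane $\{\theta_i=0\}$.

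The gradient of $\pi_i$ also vanishes on this hyperplane, because $\pi_i\ge0$. Therefore $\pi_i=\alpha_i\theta_i^2$, where $\alpha_i$ is smooth and equals $1$ at the base point. The functions $\theta_i\sqrt{\alpha_i}$, $i\in I$, and $\pi_j$, $j\notin I$, are the required coordinates. □

The next lemma adapts the unfolding of a manifold with corners by reflections, familiar from Davis and Januszkiewicz [3]. Let $Y$ be the set of $y\in\mathbb R^r$ with at most $n$ zero entries, and put $\operatorname{sq}(y):=(y_1^2,\dots,y_r^2)$. The group $\{\pm1\}^r$ acts on $Y$ by changing signs.

**Lemma 5.3.** *Let $n\ge2$. There are a smooth mapping $\Psi:Y\to W$ with $\pi\circ\Psi=\operatorname{sq}$ and a subgroup $C\subseteq\{\pm1\}^r$ with the following properties.*

*(a) If $\Psi(y)=\Psi(y')$, then $y'=\varepsilon y$ for some $\varepsilon\in C$.*

*(b) Every element of $C$ other than the identity changes at least $n+1$ signs.*

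*Proof.* By a *lift*, we mean a smooth mapping from an open subset of $Y$ to $W$ whose composition with $\pi$ is $\operatorname{sq}$. Fix $y^*\in Y$, and put $\ell^*=\operatorname{sq}(y^*)$ and $I=I(\ell^*)$. The fiber $\pi^{-1}(\ell^*)$ is nonempty and compact. It is discrete by Lemma 5.2, and hence finite. By properness, for small $\gamma>0$, the preimage under $\pi$ of

$$\{\ell:\ 0\le\ell_i<\gamma^2\ (i\in I),\quad|\ell_j-\ell_j^*|<\gamma\ (j\notin I)\}$$

is a finite disjoint union of coordinate boxes $\{|\xi_i|<\gamma,\ |\xi_j-\ell^*_j|<\gamma\}$ from Lemma 5.2. In the preimage under $\operatorname{sq}$, the component $Y_0$ containing $y^*$ is a box of the same form, with $\xi_i=y_i$ and $\xi_j=y_j^2$.

In these coordinates, a lift fixes each $\xi_j$, $j\notin I$, and sends each $\xi_i$, $i\in I$, to $\pm\xi_i$. The signs are locally constant, since $|\xi_i|$ is not differentiable at zero. Consequently:

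- every lift is a local diffeomorphism;
- every germ of a lift at a point of $Y_0$ extends uniquely to a lift on $Y_0$;
- two germs at $y$ with the same value differ by sign changes of zero entries of $y$.

By the second property, the germs of lifts form a covering space of $Y$. The set $Y$ is the complement of finitely many linear subspaces of codimension $n+1\ge3$, so it is connected and simply connected. Thus a lift $\Psi$ exists on all of $Y$, and two such lifts coincide if they have a common germ. Define $C:=\{\varepsilon:\Psi\circ\varepsilon=\Psi\}$.

If $\Psi(y)=\Psi(y')$, then $y'=\varepsilon y$ for some sign vector $\varepsilon$. By the third property, we can adjust $\varepsilon$ on the zero entries of $y$ so that $\Psi\circ\varepsilon$ and $\Psi$ have the same germ at $y$. Then $\varepsilon\in C$, which proves (a).

A nontrivial $\varepsilon$ that changes at most $n$ signs has a fixed point in $Y$. Since $\Psi$ is injective near that point, $\varepsilon\notin C$. This proves (b). □

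**Proposition 5.4.** *If $n\ge2$ and $r\ge n+2$, then every admissible mapping has $p\ge n+1$.*

*Proof.* Suppose that $p\le n$. Let $A\subset\{1,\dots,r\}$ have $n+1$ elements, and let $\varepsilon_A$ change exactly the signs in $A$. The set

$$\{y:\|y_A\|=1,\ y_j=1\text{ for }j\notin A\}$$

is an $n$-dimensional sphere contained in $Y$, with antipodal map $\varepsilon_A$.

The Borsuk-Ulam theorem [12] states that every continuous mapping from an $n$-sphere to $\mathbb R^n$ identifies two antipodal points. Apply it to the $s$-component of $\Psi$. The $\ell$-component is unchanged by $\varepsilon_A$, so $\Psi(y)=\Psi(\varepsilon_Ay)$ for some $y$ on the sphere.

By Lemma 5.3(a), $\varepsilon_Ay=\varepsilon y$ for some $\varepsilon\in C$. This $\varepsilon$ is nontrivial and changes no sign outside $A$. By Lemma 5.3(b), it equals $\varepsilon_A$.

Thus $\varepsilon_A\in C$ for every such $A$. Since $r\ge n+2$, there are two such sets $A$ and $A'$ with exactly $n$ common elements. Then $\varepsilon_A\varepsilon_{A'}\in C$ changes exactly two signs. As $n\ge2$, this contradicts Lemma 5.3(b). □

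We can now collect the results of the last three sections.

**Theorem 5.5.** *Let $n\ge1$, and let $\mathcal K$ be a product of $r$ second-order cones of arbitrary dimensions. Consider (P3) with the smooth mapping $H=H_{d_*}$ of (4.1). It has $d_*+1\le n+1$ slack variables and as many equations. Its feasible set projects onto that of (P1), and all its feasible points satisfy $\|s\|\le2$. Moreover, the following hold.*

*(a) Let $x$ be a KKT point of (P1) satisfying nondegeneracy, strict complementarity and SOSC. Then, for some $s$, the point $(x,s)$ is a KKT point of (P3) satisfying LICQ and SOSC. If $g(x)$ is off-axis, this holds for every feasible $s$.*

*(b) Let $(x,s)$ be a KKT point of (P3) satisfying LICQ and SOSC. Then $x$ is a KKT point of (P1) satisfying nondegeneracy, strict complementarity and SOSC.*

*(c) The least number of slack variables of an admissible mapping is $d_*$ or $d_*+1$. If $n\ge2$ and $r\ge n+2$, it is exactly $n+1$.*

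*Proof.* The first assertions and items (a) and (b) follow from Propositions 4.1 and 4.2. Item (c) follows from Propositions 4.2, 5.1 and 5.4. □

## 6 Conclusions

The correspondence proved in [6] with $m$ slack variables can always be obtained with at most $n+1$. For $n\ge2$ and $r\ge n+2$, no admissible mapping does better. The resulting total of $2n+1$ variables is the dimension in Whitney's classical embedding theorem for $n$-manifolds. Here, the first $n$ coordinates are prescribed, and a single explicit system of equations serves all $f$ and $g$.

The reduction has a cost. The mapping $H_k$ is not polynomial, it is badly scaled when $\tau$ is small, and each cone at least doubles the number of slack values over an interior point. We therefore do not propose it as a computational substitute for (P2). We have not decided between $d_*$ and $d_*+1$ in general when $n=1$ or $r\le n+1$, and the construction does not cover semidefinite constraints.
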